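# An Optimal Relative-Error Star Bound for Quantum Max Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a product state, the Quantum Max Cut energies of all pairs of qubits are squared Euclidean distances. We ask how far entanglement can move them from this geometry, in relative error. We show that every state admits a single Euclidean configuration whose relative error on every star with $d$ leaves is $O(1/\sqrt d)$, however small the energies are. The rate is optimal, and the bound holds at the second level of the quantum Lasserre hierarchy. Consequently, a Laplacian inequality between graphs of minimum degree $d$ lifts to their Hamiltonians with loss $1+O(1/\sqrt d)$. The same method shows that every $(1\pm\varepsilon)$ spectral approximation of a graph is a $(1\pm O(\sqrt\varepsilon))$ approximation of its Hamiltonian. These rates are optimal too. Finally, we give a product state earning at least half, and at most a constant multiple, of the energy of every pair.

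## 1 Introduction

Monogamy of entanglement explains why simple states approximate Quantum Max Cut well. The star bound [AGM20, PT21] limits the energy that one qubit can earn with many neighbors. Brandão and Harrow [BH16] show that product states have small error per edge on graphs of high degree. Both statements are additive, so they say little about pairs whose energy is much smaller than the error term. Such pairs govern the low-lying spectrum of the Heisenberg ferromagnet, and any multiplicative approximation of the Hamiltonian must account for them.

**Quantum Max Cut.** The Quantum Max Cut (QMC) term $H_{ij}=(\mathbb I-X_iX_j-Y_iY_j-Z_iZ_j)/4$ projects onto the singlet. A graph $G$ with nonnegative weights $w_{ij}$ has Laplacian $L_G$ and Hamiltonian $H_G=\sum_{i<j}w_{ij}H_{ij}$. The *energy profile* of a state $\rho$ is $\mu_{ij}=\operatorname{Tr}[H_{ij}\rho]$.

A pure product state with Bloch vectors $u_i$ has $\mu_{ij}=\|u_i-u_j\|^2/8$. Parekh and Thompson [PT22] obtain their optimal product-state approximation from a nonlinear inequality on triangles. Rewritten, that inequality says that $\sqrt{\mu_{ij}}$ obeys the triangle inequality in *every* state. This metric need not be Euclidean, since two singlets give the path metric of a 4-cycle. This suggests our question: *is the departure from Euclidean geometry itself monogamous, at every scale of energy?*

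**Main result.** The answer is yes. Throughout, $C$ denotes a universal constant, which we do not optimize. Energy profiles may come from states or from level 2 of the quantum Lasserre hierarchy, $\mathcal L_2$.

**Theorem 1.** *For every energy profile $\mu$ there are vectors $z_1,\dots,z_n$ such that, for every qubit $i$ and every nonempty set $J$ of other qubits,*
$$\sum_{j\in J}\Big|\,\|z_i-z_j\|^2-\mu_{ij}\Big|\;\le\;\frac{C}{\sqrt{|J|}}\sum_{j\in J}\mu_{ij}.$$

In particular, each qubit has at most $C^2/\varepsilon^2$ partners on which the relative error exceeds $\varepsilon$.

**From Laplacians to Hamiltonians.** On strings of Hamming weight one, $H_G$ acts as $L_G/2$. Thus $H_G\preceq\lambda H_{G'}$ implies $L_G\preceq\lambda L_{G'}$. We determine the loss in the converse in two regimes where it tends to zero. Call $G$ *$d$-spread* if $w_{ij}\le\frac1d\sum_kw_{ik}$ for all $i,j$. Unweighted graphs of minimum degree $d$ are examples.

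**Theorem 2.** *If $G$ and $G'$ are $d$-spread and $L_G\preceq\lambda L_{G'}$, then $H_G\preceq\lambda(1+C/\sqrt d)H_{G'}$.*

**Theorem 3.** *Let $G,G'$ be arbitrary weighted graphs and $0<\varepsilon\le1$. If $(1-\varepsilon)L_G\preceq L_{G'}\preceq(1+\varepsilon)L_G$, then*
$$(1-C\sqrt\varepsilon)H_G\preceq H_{G'}\preceq(1+C\sqrt\varepsilon)H_G .$$

One family of examples shows that all three rates are optimal (Section 5.3). Theorem 3 turns every spectral sparsification algorithm, run at accuracy $O(\varepsilon^2)$, into one that preserves the QMC energy of every state within $1\pm\varepsilon$.

**Product states.** We also add an upper bound to the optimal lower bound of [PT22].

**Theorem 4.** *For every energy profile $\mu$ there is a convex combination $\rho$ of product states with $\frac12\mu_{ij}\le\operatorname{Tr}[H_{ij}\rho]\le C\mu_{ij}$ for all $i\ne j$.*

**A homogeneous inequality from level 2.** Besides the triangle inequality, Theorems 1–3 use just one property of energy profiles. It has no additive term, so it remains informative at every scale.

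**Lemma 1.** *For every energy profile, every qubit $x$, and every $c\in\mathbb R^n$ with $\sum_jc_j=0$,*
$$\sum_{j<k}c_jc_k\mu_{jk}\le\sum_{j\neq x}c_j^2\mu_{xj}.$$

With zero on the right, this would be Schoenberg's criterion for squared Euclidean distances. Our task is to show that the criterion tolerates such an error.

**Earlier work.** The operator $H_G$ is, up to scaling and sign, the generator of the symmetric exclusion process. The closest published comparisons use the octopus inequality [CLR10], whose two-arm case gives the triangle inequality above for true states. They compare $G$ with a particular second graph: a single edge [C17], the complete graph [AK20, HS21], or a heat-kernel graph of $G$ [HKS26]. See also [A26]. These results apply to the more general interchange process. Theorems 2 and 3 are for qubits, but both graphs are free and the loss tends to zero at the optimal rate.

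Basu, Brakensiek, Kothari, and Putterman [BBKP26] construct QMC sparsifiers with $\widetilde O(n/\varepsilon^2)$ edges, using a sampling scheme analyzed for this purpose. Theorem 3 shows that spectral approximation alone suffices, at an unavoidable quadratic cost in accuracy.

**Open questions.** For true states, can the vectors in Theorem 1 be replaced by a mixture of product states? Is Theorem 4 true with $C=1$? Do Theorems 1–3 hold for qudits with constants independent of the local dimension?

## 2 Preliminaries

### 2.1 Euclidean Kernels

A *kernel* on a finite set $V$ is a symmetric real function $\kappa_{xy}$ with $\kappa_{xx}=0$. Inequalities between kernels are entrywise. For a real symmetric matrix $A$ with zero row sums, put
$$\langle\kappa,A\rangle=-\tfrac12\sum_{x,y}A_{xy}\kappa_{xy}.$$
We write $\kappa[c]=\langle\kappa,cc^T\rangle$ for a vector $c$ summing to zero, and $\kappa(G)=\langle\kappa,L_G\rangle=\sum_{x<y}w_{xy}\kappa_{xy}$.

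A kernel is *Euclidean* if $\kappa_{xy}=\|z_x-z_y\|^2$ for some vectors $z_x$. In that case $\langle\kappa,A\rangle=\sum_{x,y} A_{xy}\,z_x\cdot z_y$, which is monotone in $A$ for the semidefinite order. Schoenberg's theorem [S38] states that $\kappa$ is Euclidean if and only if $\kappa[c]\ge0$ for all $c$ summing to zero.

**Definition 1.** A nonnegative kernel $\kappa$ is *$\theta$-Euclidean* if, for all $x\in V$ and all $c$ summing to zero,
$$\kappa[c]+\theta\sum_yc_y^2\kappa_{xy}\ge0 .$$

Lemma 1 says that energy profiles are 1-Euclidean.

### 2.2 Quantum Lasserre Hierarchy

A level-2 *pseudo-density* is a Hermitian operator $\tilde\rho$ of trace one with $\operatorname{Tr}[\tilde\rho P^2]\ge0$ for every real Pauli polynomial $P$ of degree at most 2. Density matrices and solutions of $\mathcal L_2$ both give pseudo-densities. From now on an energy profile is $\mu_{ij}=\operatorname{Tr}[\tilde\rho H_{ij}]$, with $\mu_{ii}=0$. Since $H_{ij}$ is a projector, $\mu_{ij}\in[0,1]$.

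**Lemma 2.** *The function $\sqrt\mu$ satisfies the triangle inequality.*

*Proof.* Let $p,q,r$ be the three values of $1-2\mu$ on a triangle. By [PT22, Section 4.3],
$$p^2+q^2+r^2+2(p+q+r)-2(pq+pr+qr)\le3 .$$
If $a,b,c$ are the corresponding values of $\sqrt\mu$, substitution turns this into
$$(a+b+c)(b+c-a)(a+c-b)(a+b-c)\ge0 .$$
A violated triangle inequality would make one factor negative and the other three positive. ∎

*Proof of Lemma 1.* For distinct $x,j,k$, the SWAP identity used in [PT22] reads
$$H_{xj}H_{xk}+H_{xk}H_{xj}=\tfrac12(H_{xj}+H_{xk}-H_{jk}).$$
Since $c$ sums to zero, $\mu[c]=\frac12\sum_{j,k}c_jc_k(\mu_{xj}+\mu_{xk}-\mu_{jk})$, and the terms with $j=x$ or $k=x$ vanish. Expanding the square of $P=\sum_{j\ne x}c_jH_{xj}$ therefore gives
$$0\le2\operatorname{Tr}[\tilde\rho P^2]=\mu[c]+\sum_jc_j^2\mu_{xj}.\qquad∎$$

## 3 Analysis Overview

We first approximate $\mu$ crudely, and then use the crude approximation to construct a precise one.

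**Fact 1.** *There is a universal $K$ such that every energy profile $\mu$ has a Euclidean kernel $\varphi$ with $\mu\le\varphi\le K\mu$.*

**Fact 2.** *Let $\kappa$ be $\theta$-Euclidean, with $\theta>0$, and suppose $\kappa_{xy}\le\varphi_{xy}=\sum_k(f^k_x-f^k_y)^2$. For real antisymmetric $V\times V$ matrices $M^k$, define the kernels*
$$\gamma_{xy}=\sum_kM^k_{xy}(f^k_x-f^k_y),\qquad \tau_{xy}=\sum_k\sum_z(M^k_{xz}-M^k_{yz})^2 .$$
*The matrices $M^k$ can be chosen so that $\kappa+4\theta\gamma-2\theta\tau$ is Euclidean.*

Fact 2 concentrates the non-Euclidean part of $\kappa$ in the entries of antisymmetric matrices whose rows vary slowly. A row of such a matrix cannot have many large entries. This is the source of monogamy in Theorem 1.

Fact 2 also leads to Fact 1. When $\theta$ is small, it improves any very poor Euclidean approximation, so the best one has bounded distortion. We reduce to small $\theta$ by averaging over small clusters of points.

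**Organization.** Section 4 proves Theorem 1 and the two facts. Section 5 proves Theorems 2 and 3, and the matching lower bounds. Appendix A proves Theorem 4.

## 4 The Relative-Error Star Bound

### 4.1 Monogamy from Antisymmetry

We begin by assuming Facts 1 and 2. In the setting of Fact 2, put
$$\nu=\kappa+4\theta\gamma,\qquad a_{xy}=\sum_k(M^k_{xy})^2 .$$
The kernel $\tau$ is Euclidean. Hence $\nu$ is Euclidean and $2\theta\tau\le\nu$. The terms $z=x$ and $z=y$ show that $\tau\ge2a$. By Cauchy–Schwarz,
$$|\nu-\kappa|\le4\theta\sqrt{a\varphi}\le2\sqrt{\theta\nu\varphi}. \tag{1}$$
The last expression is at most $\nu+\theta\varphi$, and also at most $\nu/2+2\theta\varphi$. Therefore
$$\kappa\le2\nu+\theta\varphi,\qquad \nu\le2\kappa+4\theta\varphi. \tag{2}$$

**Lemma 3.** *For every $x$ and every nonempty $J$, we have $\sum_{y\in J}a_{xy}\le\frac2{|J|}\sum_{y\in J}\tau_{xy}$.*

*Proof.* It suffices to treat one matrix $M$. Antisymmetry gives
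$$M_{xy}+M_{xz}=(M_{xy}-M_{zy})+(M_{xz}-M_{yz}).$$
Square this and sum over $y,z\in J$. The left side becomes $2|J|\sum_{y}M_{xy}^2+2(\sum_yM_{xy})^2$. The right side is at most $4\sum_{y\in J}\tau_{xy}$. ∎

*Proof of Theorem 1.* Apply Fact 2 with $\kappa=\mu$, $\theta=1$, and the kernel $\varphi$ of Fact 1. By (2),
$$\varphi\le K\mu,\qquad 2\tau\le\nu\le(2+4K)\mu. \tag{3}$$
Then (1), Cauchy–Schwarz, and Lemma 3 give
$$\sum_{j\in J}|\nu_{ij}-\mu_{ij}|\le4\Big(\sum_{j\in J}a_{ij}\Big)^{1/2}\Big(\sum_{j\in J}\varphi_{ij}\Big)^{1/2}\le\frac{4\sqrt{2K(1+2K)}}{\sqrt{|J|}}\sum_{j\in J}\mu_{ij}.$$
Take $z_1,\dots,z_n$ to realize $\nu$. ∎

### 4.2 Extracting a Euclidean Kernel

The next proof uses the variational form of the quantum Fisher information [BC94] and its standard comparison with the skew information of [WY63]. Both are applied to a $V\times V$ matrix, and we derive what we need.

*Proof of Fact 2.* We may assume $|V|\ge2$. Let $\mathcal A$ be the compact convex set of positive semidefinite matrices with zero row sums and trace one. Put
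$$\Lambda(A,M)=\langle\kappa+4\theta\gamma-2\theta\tau,\,A\rangle .$$
We first show that each $A\in\mathcal A$ has an $M$ with $\Lambda(A,M)\ge0$.

Let $B=\sqrt A$. Its rows sum to zero, and $A$ is the sum of their outer products. Apply Definition 1 to row $x$, with base point $x$, and sum over $x$:
$$\langle\kappa,A\rangle\ge-\theta\sum_{x,y}B_{xy}^2\varphi_{xy}=-\theta\sum_k\|BF^k-F^kB\|_F^2, \tag{4}$$
where $F^k=\operatorname{diag}(f^k)$.

Now work in a real orthonormal eigenbasis of $A$, with eigenvalues $\lambda_s$. In that basis,
$$\langle4\gamma-2\tau,A\rangle=\sum_k\sum_{s,t}\Big[2(\lambda_s-\lambda_t)F^k_{st}M^k_{st}-(\lambda_s+\lambda_t)(M^k_{st})^2\Big].$$
Choose the antisymmetric matrices $M^k_{st}=\frac{\lambda_s-\lambda_t}{\lambda_s+\lambda_t}F^k_{st}$, reading $0/0$ as $0$. The sum becomes
$$\sum_{k,s,t}\frac{(\lambda_s-\lambda_t)^2}{\lambda_s+\lambda_t}(F^k_{st})^2\ \ge\ \sum_{k,s,t}\big(\sqrt{\lambda_s}-\sqrt{\lambda_t}\big)^2(F^k_{st})^2=\sum_k\|BF^k-F^kB\|_F^2 .$$
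Together with (4), this gives $\Lambda(A,M)\ge0$.

The function $\Lambda$ is continuous, linear in $A$, and concave in $M$. By the minimax theorem, $\sup_M\min_A\Lambda\ge0$.

The supremum is attained. An antisymmetric matrix with identical rows is zero, so $\sum_{x,y}\tau_{xy}$ is a positive definite quadratic form in $M$. Taking $A$ proportional to the Laplacian of the complete graph shows that $\min_A\Lambda\to-\infty$ as $\|M\|\to\infty$. Schoenberg's theorem, applied at a maximizer, finishes the proof. ∎

**Lemma 4.** *If $\kappa$ is $\frac1{18}$-Euclidean and positive off the diagonal, then $\kappa\le\varphi\le8\kappa$ for some Euclidean $\varphi$.*

*Proof.* Let $D$ be the least constant for which a Euclidean $\varphi$ satisfies $\kappa\le\varphi\le D\kappa$. A regular simplex shows that some constant works, and compactness gives a least one. Apply Fact 2 to this $\varphi$ with $\theta=1/18$. By (2),
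$$\kappa\le2\nu+\theta\varphi\le4\kappa+9\theta\varphi\le(4+D/2)\kappa .$$
Since $2\nu+\theta\varphi$ is Euclidean, $D\le4+D/2$. ∎

### 4.3 A Robust Schoenberg Theorem

By Lemmas 1 and 2, Fact 1 is the case $\theta=1$ of the following theorem. Points at distance zero are first identified, which is harmless because Definition 1 passes to subsets.

**Theorem 5.** *A finite metric space $(V,\delta)$ for which $\delta^2$ is $\theta$-Euclidean embeds in Euclidean space with distortion $O(\log(2+\theta))$.*

The bound is optimal. Every $n$-point metric has $\delta^2[c]\ge-(\sum_y|c_y|\delta(x,y))^2$, so $\delta^2$ is $n$-Euclidean, and expanders require distortion $\Omega(\log n)$ [LLR95]. Step 2 below is a partition-of-unity extension in the spirit of [LN05]. Step 3 is Bourgain's argument [B85], restricted to small balls as in [ABN07].

*Proof.* Let $N=2^m$ be the least power of two with $N\ge18\theta+2$. If $|V|<N$, Bourgain's $O(\log|V|)$ embedding suffices. Otherwise, for $0\le k\le m$, let $r_k(x)$ be the least radius of a closed ball about $x$ containing at least $2^k$ points. The function $r=r_m$ is positive and 1-Lipschitz.

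*Step 1: embedding a net.* Scan the points in nondecreasing order of $r$. Keep $x$ if it is at distance at least $4r(x)$ from every point kept so far. The resulting set $T$ satisfies $\delta(s,t)\ge4\max(r(s),r(t))$ for distinct $s,t\in T$. Every $x$ has a point $\pi(x)\in T$ within distance $4r(x)$.

For $t\in T$, choose a set $B_t$ of $N$ points within distance $r(t)$ of $t$. These sets are disjoint. For $s\ne t$, let $\kappa_{st}$ be the average of $\delta^2$ over $B_s\times B_t$. Let $b_t$ be its average over $B_t\times B_t$. Then
$$\tfrac12\delta(s,t)\le\sqrt{\kappa_{st}}\le\tfrac32\delta(s,t).$$

Given $c\in\mathbb R^T$ summing to zero, apply Definition 1 to $\sum_tc_t\mathbf 1_{B_t}/N$, and average the base point over $B_s$. This yields
$$0\le\kappa[c]-\frac12\sum_tc_t^2b_t+\frac\theta N\Big(c_s^2b_s+\sum_{t\ne s}c_t^2\kappa_{st}\Big).$$
As $\theta/N\le1/18$, the kernel $\kappa$ is $\frac1{18}$-Euclidean. By Lemma 4 and rescaling, there is a map $\Phi$ on $T$ with
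$$\delta(s,t)\le\|\Phi(s)-\Phi(t)\|\le9\delta(s,t).$$

*Step 2: distant pairs.* Put $g=\Phi\circ\pi$ and $q=m+1$. Define
$$\omega_x(z)=\max(r(x)-\delta(x,z),0),\qquad p_x(z)=\frac{\omega_x(z)^q}{\|\omega_x\|_q^q},\qquad \Psi(x)=\sum_zp_x(z)g(z).$$
The support of $p_x$ has fewer than $N$ points. Each $z$ in it has $r(z)\le2r(x)$. Hence $\delta(\pi(z),\pi(x))\le13r(x)$, and $\|g(z)-g(x)\|\le117r(x)$.

Fix $x\ne y$, and write $\delta=\delta(x,y)$ and $R=\max(r(x),r(y))$. Since $|\delta(\pi(x),\pi(y))-\delta|\le8R$, we obtain
$$\delta-242R\le\|\Psi(x)-\Psi(y)\|\le9\delta+306R. \tag{5}$$

Suppose $\delta\le R$. The vectors $\omega_x,\omega_y$ differ on at most $2N=2^q$ coordinates, by at most $2\delta$ on each. Thus $\|\omega_x-\omega_y\|_q\le4\delta$. One of them has norm at least $R$, so their normalizations differ by at most $8\delta/R$ in $\ell_q$.

By Hölder's inequality, the coordinatewise $q$th power is $q$-Lipschitz from the nonnegative part of the unit ball of $\ell_q$ to $\ell_1$. Hence $\|p_x-p_y\|_1\le8q\delta/R$. On both supports, $g$ stays within $198R$ of $g(x)$. Therefore $\|\Psi(x)-\Psi(y)\|\le1584q\delta$. Using (5) for $\delta>R$, we conclude that $\Psi$ is $O(m)$-Lipschitz.

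*Step 3: nearby pairs.* For $1\le k\le m$, let $S_k$ contain each point independently with probability $2^{-k}$. Define
$$\Gamma(x)=\sqrt m\,\big(\delta(x,S_k)\big)_{k=1}^m$$
in a direct sum of $L^2$ spaces, with $\delta(x,\emptyset)=0$. This map is $m$-Lipschitz.

Put $\ell_k=\min(\delta/2,\max(r_k(x),r_k(y)))$, and suppose $\ell_k>\ell_{k-1}$. The open ball of radius $\ell_k$ about one of the two points contains fewer than $2^k$ points. The closed ball of radius $\ell_{k-1}$ about the other contains at least $2^{k-1}$ points, and the two balls are disjoint. So $S_k$ misses the first and meets the second with probability at least $\frac14(1-e^{-1/2})\ge\frac1{12}$. Hence
$$\|\Gamma(x)-\Gamma(y)\|\ge\sum_k\mathbb E\,|\delta(x,S_k)-\delta(y,S_k)|\ge\frac1{12}\sum_k(\ell_k-\ell_{k-1})=\frac{\min(\delta/2,R)}{12}.$$

If $\delta\ge484R$, then $\Psi$ separates the pair by $\delta/2$. Otherwise $\Gamma$ separates it by $\delta/5808$. Thus $\Psi\oplus\Gamma$ has distortion $O(m)$. ∎

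## 5 Comparing Quantum Max Cut Hamiltonians

For a state $\rho$ with profile $\mu$, we have $\operatorname{Tr}[H_G\rho]=\mu(G)$. It therefore suffices to compare $\mu(G)$ and $\mu(G')$ for each profile. We use the kernels $\varphi,\nu,\gamma,\tau$ from the proof of Theorem 1.

### 5.1 Graphs with Large Minimum Degree

*Proof of Theorem 2.* Let $C_1$ be the constant of Theorem 1, and put $\eta=C_1/\sqrt d$. The vertices of the polytope $\{p:0\le p_j\le1/d,\ \sum_jp_j=1\}$ are the uniform distributions on $d$-element sets. So the weights at any vertex of a $d$-spread graph form a nonnegative combination of stars with $d$ leaves.

Summing Theorem 1 over these stars gives $|\nu(G)-\mu(G)|\le\eta\mu(G)$, and likewise for $G'$. Since $\nu$ is Euclidean,
$$(1-\eta)\mu(G)\le\nu(G)\le\lambda\nu(G')\le\lambda(1+\eta)\mu(G').$$
This proves the claim when $\eta\le1/2$. Otherwise $d$ is bounded, and $\mu(G)\le\varphi(G)\le\lambda\varphi(G')\le\lambda K\mu(G')$ suffices. ∎

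### 5.2 Spectral Approximations

We need a matrix form of Glaeser's inequality [G63]. The scalar inequality says that $h'(0)^2\le2h(0)\sup|h''|$ for a smooth nonnegative function $h$ on $\mathbb R$. It follows by taking the discriminant in Taylor's bound.

**Lemma 5.** *If $A\succeq0$ has zero row sums, then*
$$\langle\gamma,A\rangle^2\le\langle\tau,A\rangle\sum_{x<y}|A_{xy}|\varphi_{xy}.$$

*Proof.* By Cauchy–Schwarz over $k$, it suffices to treat a single $f$ and $M$. Diagonalize the Hermitian matrix $iM=\sum_s\xi_su_su_s^\dagger$, and set
$$h_s(t)=\sum_{x,y}\overline{u_s(x)}\,A_{xy}\,u_s(y)\,e^{it(f_x-f_y)} .$$
Each $h_s$ is nonnegative because $A\succeq0$. By the arithmetic–geometric mean inequality,
$$|h_s''|\le m_s:=\sum_{x,y}|A_{xy}|(f_x-f_y)^2|u_s(x)|^2 .$$
Direct expansion gives
$$\sum_s\xi_sh_s'(0)=-2\langle\gamma,A\rangle,\qquad\sum_s\xi_s^2h_s(0)=\langle\tau,A\rangle,\qquad\sum_sm_s=2\sum_{x<y}|A_{xy}|\varphi_{xy}.$$
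Now use $|h_s'(0)|\le\sqrt{2m_sh_s(0)}$ and Cauchy–Schwarz over $s$. ∎

*Proof of Theorem 3.* Let $A=L_{G'}-(1-\varepsilon)L_G$, so that $0\preceq A\preceq2\varepsilon L_G$. Since $\nu,\tau,\varphi$ are Euclidean,
$$0\le\langle\nu,A\rangle\le2\varepsilon\,\nu(G),\qquad \langle\tau,A\rangle\le2\varepsilon\,\tau(G),$$
$$\sum_{x<y}|A_{xy}|\varphi_{xy}\le\varphi(G')+\varphi(G)\le3\varphi(G).$$
Recall that $\mu=\nu-4\gamma$. Lemma 5 gives
$$|\mu(G')-(1-\varepsilon)\mu(G)|=|\langle\mu,A\rangle|\le2\varepsilon\,\nu(G)+4\sqrt{6\varepsilon\,\tau(G)\varphi(G)}.$$
By (3), the right side is $O(\sqrt\varepsilon)\,\mu(G)$. ∎

### 5.3 Optimality

Fix $d\ge3$, and take two cliques on qubits $a_1,\dots,a_d$ and $b_1,\dots,b_d$. Form $G'$ by adding the edges $a_ib_i$. Form $G$ by instead adding the edges $a_ib_{i+1}$, with indices modulo $d$. Both graphs are unweighted and $d$-regular.

**Lemma 6.** *We have $(1-\frac2d)L_G\preceq L_{G'}\preceq(1+\frac2d)L_G$, but some state has $\mu(G')\ge(1+\frac1{2\sqrt d})\,\mu(G)$.*

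*Proof.* For a real vector $f$, let $g$ and $h$ be its restrictions to the two cliques, each with its mean subtracted. Then
$$|f^T(L_{G'}-L_G)f|=2\Big|\sum_ig_i(h_i-h_{i+1})\Big|\le2(\|g\|^2+\|h\|^2).$$
The clique edges contribute $d(\|g\|^2+\|h\|^2)$ to $f^TL_Gf$. This proves the first claim.

Let $x_0$ be the string with every $a_i=0$ and every $b_i=1$. Obtain $x_i$ from it by flipping $a_i$ and $b_i$. Take
$$|\psi\rangle=\frac1{\sqrt2}|x_0\rangle-\frac1{\sqrt{2d}}\sum_{i=1}^d|x_i\rangle .$$
The energy of a pair of qubits is $\frac12\sum(\psi(x)-\psi(x'))^2$, summed over unordered pairs of distinct strings exchanged by their SWAP. For $i\ne j$, this gives
$$\mu_{a_ia_j}=\mu_{b_ib_j}=\frac1{2d},\qquad\mu_{a_ib_j}=\frac12-\frac1{2d},\qquad\mu_{a_ib_i}=\frac12+\frac1{2\sqrt d}.$$
Hence $\mu(G)=d-1$ and $\mu(G')=d-\frac12+\frac12\sqrt d$. ∎

The rates in Theorems 2 and 3 are therefore optimal. For Theorem 1, suppose some Euclidean kernel has relative error at most $\eta$ on all stars with $d$ leaves in this state. The argument of Section 5.1 gives
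$$(1-\eta)\Big(1+\frac1{2\sqrt d}\Big)\le(1+\eta)\Big(1+\frac2d\Big),$$
which forces $\eta\ge(1-o(1))/(4\sqrt d)$.

## Appendix A: Two-Sided Product-State Rounding

### A.1 Relevant Results from Previous Work

Put $\mu_*=(2+\sqrt3)/4$ and $F(t)=\frac8{3\pi}\,t\;{}_2F_1(\frac12,\frac12;\frac52;t^2)$. We use the following results, which appear in Sections 3 and 4 of [PT22].

1. There are unit vectors $W_i$ with $W_i\cdot W_j=(1-4\mu_{ij})/3$ for $i\ne j$.
2. If $\mu_{ij}>\mu_*$, then $\mu_{ik}<1/2$ for every $k\notin\{i,j\}$.
3. Given unit vectors $U_i$, multiply them by a common standard Gaussian matrix with three rows, and normalize the results to obtain Bloch vectors. The expected energy of $ij$ is $(1-F(U_i\cdot U_j))/4$. This is the rounding of [BOV10, GP19].
4. The ratio $(1+F(v))/(1+3v)$ is strictly decreasing on $(-1/3,\,0.911]$, and is at least $1/2$ at $0.911$.

Since $(4\mu_*-1)/3<0.911$, item 4 and compactness give a constant $\beta>0$ with
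$$\tfrac14\Big(1+F\big(\tfrac{4s-1}3\big)\Big)\ge\tfrac s2+\beta\qquad\text{for }0\le s\le\mu_*. \tag{6}$$
The odd function $F$ has nonnegative Taylor coefficients that sum to one and decay as $j^{-5/2}$. So $F$ is increasing and Lipschitz on $[-1,1]$, with $F(1)=1$ and $F(t)\le\max(t,0)$.

### A.2 Algorithm and Analysis

Set $\lambda=\min(\beta,1/4)$, and let $\eta\le1/8$ be a small constant to be fixed below. For a probability vector $p$, write $W(p)=\sum_kp_kW_k$, and define $\Phi(p)$ likewise.

**Algorithm 1.**

1. Find vectors with $\mu_{ij}\le\|\Phi_i-\Phi_j\|^2\le K\mu_{ij}$, using Fact 1.
2. For each $i$, choose a probability vector $p^i$ minimizing
$$\eta^2\|W(p)\|^2+\|\Phi(p)-\Phi_i\|^2+\sum_kp_k\|\Phi_k-\Phi_i\|^2 .$$
Set $U_i=W(p^i)/\|W(p^i)\|$.
3. With probability $1-\lambda$, round the $U_i$ as in item 3 of Section A.1. Otherwise draw a standard Gaussian vector $g$, and use the Bloch vectors $(\cos\alpha_i,0,\sin\alpha_i)$, where $\alpha_i=\sqrt{8/\lambda}\;g\cdot\Phi_i$.
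4. As in [PT22], overwrite each pair having $\mu_{ij}>\mu_*$ with an independent uniform choice of $|01\rangle$ or $|10\rangle$.

*Proof of Theorem 4.* **Overwritten qubits.** By item 2, the overwritten pairs form a matching. Each earns $1/2\in[\mu_{ij}/2,\mu_{ij}]$. If $ij$ is overwritten, any other pair $ik$ earns $1/4>\mu_{ik}/2$. Lemma 2 gives $\sqrt{\mu_{ik}}\ge\sqrt{\mu_*}-\sqrt{1/2}>1/4$, so this energy is also at most $4\mu_{ik}$. It remains to analyze Step 3 on pairs with $\mu_{ij}\le\mu_*$.

**Upper bound.** Comparing $p^i$ with the point mass at $i$ shows that $\sum_kp^i_k\mu_{ik}\le\eta^2$. By Lemma 2, two independent samples from $p^i$ have expected $\mu$-value at most $4\eta^2$. Hence
$$\|W(p^i)\|^2\ge(1-16\eta^2)/3\ge1/4 .$$

Let $y(p)=(\eta W(p),\Phi(p))$. Up to a constant, the objective in Step 2 is
$$\|y(p)\|^2+\sum_kp_k\|\Phi_k\|^2-4\,\Phi(p)\cdot\Phi_i .$$
Adding the first-order optimality conditions for $i$ and $j$ gives
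$$\|y(p^i)-y(p^j)\|^2\le2\,(\Phi(p^i)-\Phi(p^j))\cdot(\Phi_i-\Phi_j).$$
Thus $\|W(p^i)-W(p^j)\|\le(2/\eta)\|\Phi_i-\Phi_j\|$, and so $1-U_i\cdot U_j=O(\mu_{ij}/\eta^2)$. Since $F$ is Lipschitz, the first branch of Step 3 earns $O(\mu_{ij}/\eta^2)$. The second branch earns
$$\tfrac14\big(1-e^{-4\|\Phi_i-\Phi_j\|^2/\lambda}\big)\le K\mu_{ij}/\lambda .$$

**Lower bound.** If $\mu_{ij}\le\lambda/4$, the second branch alone contributes at least $\frac\lambda4(1-e^{-4\mu_{ij}/\lambda})\ge\mu_{ij}/2$.

Suppose instead that $\mu_{ij}>\lambda/4$, and sample $k\sim p^i$ and $l\sim p^j$ independently. Lemma 2 and Markov's inequality give
$$\mathbb E|\mu_{kl}-\mu_{ij}|\le4\eta,\qquad\Pr[k=l]\le2\eta/\sqrt{\mu_{ij}} .$$
It follows that
$$W(p^i)\cdot W(p^j)\le t:=\frac{1-4\mu_{ij}}3+\frac{8\eta}{\sqrt\lambda}.$$
Below, $o(1)$ refers to $\eta\to0$ and is uniform over all profiles.

- If $t\le0$, then $U_i\cdot U_j\le t$, because $\|W(p)\|\le1$. By (6), the first branch earns at least $\mu_{ij}/2+\beta-o(1)$.
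- If $t>0$, then $\mu_{ij}\le1/4+o(1)$ and $U_i\cdot U_j\le3t/(1-16\eta^2)=1-4\mu_{ij}+o(1)$. The first branch earns at least $\mu_{ij}-o(1)$.

Multiply by $1-\lambda$. Since $\lambda\le\min(\beta,1/4)$ and $\lambda/4<\mu_{ij}\le1$, both bounds are at least $\mu_{ij}/2$ once $\eta$ is a sufficiently small universal constant. ∎
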